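# Pointwise Minimum Norm Control Laws for Asymptotically Controllable Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stabilization of a compact set is studied for hybrid systems with continuous flow and jump maps, closed flow and jump sets with closed projections, and input constraints that satisfy a continuity condition. Three properties of such systems are shown to be equivalent: asymptotic controllability, existence of a piecewise quadratic control Lyapunov function, and robust semiglobal practical stabilizability by sampled state feedback. The feedback can always be taken to be a pointwise minimum norm law. No differentiable Lyapunov function, convexity, or small control property is required. When the flow map is affine in the input and the flow constraints are convex, the sampled law does not chatter away from the target. If, in addition, the system is nonblocking, the unsampled law achieves uniform global asymptotic stability with all maximal solutions complete.

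## I. Introduction

A smooth control Lyapunov function (CLF) for a differential equation that is affine in the input yields a stabilizing feedback [1], [2], which can be chosen to have the least norm compatible with a given rate of decrease [3]. Many controllable systems have no smooth CLF, and for differential equations this gap has been closed. Asymptotic controllability is equivalent to the existence of a continuous CLF [4], to stabilizability by sampled feedback [5], [6], and to the existence of a semiconcave CLF [7]. It also yields discontinuous stabilizers with Carathéodory solutions [8], [9] and hybrid stabilizers [10]. A converse theorem for difference equations is given in [11].

Less is known when the plant itself is hybrid. Sanfelice [12, Theorem 3.5] obtains global stabilization by minimum norm laws from a continuously differentiable CLF. That theorem requires convex input constraints, Lyapunov inequalities that are convex in both inputs, and a continuous control property at the target. The converse result in [13] starts from a continuous stabilizing feedback, and the one in [14] concerns systems without inputs. Pointwise optimal laws for nonsmooth barrier functions were recently developed in [15], with the barrier function given and safety as the goal. We know of no result that derives a CLF or a stabilizing feedback for general hybrid plants from asymptotic controllability.

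This paper replaces the hypotheses of [12, Theorem 3.5] by a necessary and sufficient condition. Under the regularity conditions in Assumption 2.1, we prove the following.

1. Asymptotic controllability is equivalent to the existence of a CLF that, away from the target, is locally a minimum of finitely many quadratics. Both are equivalent to robust stabilizability under sampling, and minimum norm laws achieve it (Theorem 3.6). The maps need only be continuous, and the flow and jump sets may overlap or have empty interior.
2. Under convexity in the flow input only, the sampled minimum norm inputs converge strongly along any convergent sequence of sampled flows whose limit avoids the target. The limit is an ordinary solution of the discontinuous closed loop (Theorem 3.8).
3. For asymptotically controllable nonblocking systems with input-affine flows and convex flow constraints, a static minimum norm pair gives uniform global asymptotic stability with complete maximal solutions (Corollary 3.10).

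Several ideas are borrowed. The sampling estimates adapt those in [5]–[7]. Minima of quadratics were used for feedback design in [16], and our enlargement of a family of supersolutions follows the pattern of Perron's method [17]. The closest precedent for item 2 is [9], which treats differential equations by other feedback constructions. Passing from weak to strong convergence through norms is the device of [18]. Inside the target we use Krylov's selection argument, in the form given in [19].

Section II states the assumptions and definitions. Section III constructs the laws and proves the results. Section IV gives a system outside the scope of [12] and shows that two of our hypotheses cannot be deleted.

**Notation:** $\mathbb B$ is the closed Euclidean unit ball, and $|x|_K$ is the distance from $x$ to $K$. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. The target $\mathcal A\subset\mathbb R^n$ is nonempty and compact, and $\omega(x):=|x|_{\mathcal A}$. Continuity and semicontinuity of a map are understood relative to its domain.

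## II. Preliminaries on Hybrid Systems, Controllability, and Control Lyapunov Functions

Consider the hybrid system
$$
\mathcal H\ \begin{cases}\dot x=f(x,u_c)&(x,u_c)\in C\subset\mathbb R^n\times\mathcal U_c,\\ x^+=g(x,u_d)&(x,u_d)\in D\subset\mathbb R^n\times\mathcal U_d,\end{cases}
$$
with $\mathcal U_c\subset\mathbb R^{m_c}$ and $\mathcal U_d\subset\mathbb R^{m_d}$. Let $C_0$ and $D_0$ be the projections of $C$ and $D$ onto $\mathbb R^n$, and put
$$
\Psi_c(x):=\{u:(x,u)\in C\},\qquad \Psi_d(x):=\{u:(x,u)\in D\}.
$$
Solutions $\phi(t,j)$ are parameterized by flow time $t$ and jump count $j$, and are locally absolutely continuous in $t$ [20]. A solution is *complete* if $t+j$ is unbounded on its domain, and *maximal* if it has no proper extension.

**Assumption 2.1.**

- (A1) The sets $\mathcal U_c,\mathcal U_d$ are nonempty and closed, the sets $C,D,C_0,D_0$ are closed, and $f,g$ are continuous on $\mathbb R^n\times\mathbb R^{m_c}$ and $\mathbb R^n\times\mathbb R^{m_d}$.
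- (A2) The map $\Psi_d$ is lower semicontinuous on $D_0$.
- (A3) There is a continuous map $\pi:C_0\times\mathcal U_c\to\mathcal U_c$ such that $\pi(x,v)\in\Psi_c(x)$ for all $(x,v)$, and $\pi(x,v)=v$ whenever $v\in\Psi_c(x)$.

This assumption is in force throughout Sections II and III. Condition (A3) holds if $C=C_0\times\mathcal U_c$, whatever the shape of $\mathcal U_c$. It also holds if $\Psi_c$ is lower semicontinuous with convex values, as in [12], with $\pi(x,\cdot)$ the nearest point map [21, Proposition 4.9]. The map $\pi$ saturates a *command* $v$ so that the applied input remains admissible. We write
$$
F(x,v):=f(x,\pi(x,v)).
$$

An input need not determine the solution, since the plant may be free either to flow or to jump. Controllability must therefore refer to all responses of the plant.

Fix a period $h\in(0,1]$. A *flow from $x$* under a measurable command $v:[0,h]\to\mathcal U_c$ is an absolutely continuous $y:[0,s]\to\mathbb R^n$, with $0\le s\le h$ and $y(0)=x$. If $s>0$, it must remain in $C_0$ and satisfy $\dot y=F(y,v)$ almost everywhere. A *round* is either a flow with $s=h$, or a flow with $y(s)\in D_0$ followed by one jump.

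A *strategy* consists of a period and a rule that selects a command at the start of each round and an input in $\Psi_d(y(s))$ at each jump. The rule may use the entire past, and it may also be open loop. Its *outcomes* are the finite or infinite concatenations of rounds that obey the rule, where a finite concatenation may be followed by the flow of an unfinished round. Each round increases $t+j$ by an amount in $[h,2]$.

**Definition 2.2 (asymptotic controllability).** The system $\mathcal H$ is *asymptotically controllable to $\mathcal A$* if there are $\gamma\in\mathcal K_\infty$ and a nondecreasing $N:[0,\infty)\to[0,\infty)$ with the following property. For each $\xi\in\mathbb R^n$ and $\varepsilon>0$ there is a strategy such that, for every outcome $\phi$ from $\xi$:

- the commands and jump inputs issued are bounded by $N(\omega(\xi))$;
- $\omega(\phi(t,j))\le\gamma(\omega(\xi))+\varepsilon$ on the domain of $\phi$;
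- if $\phi$ is complete, then $\limsup_{t+j\to\infty}\omega(\phi(t,j))\le\varepsilon$.

The definition asks for no robustness, no uniform rate of convergence, and no regularity of the strategy in $\xi$.

A *feedback pair* $(\rho_c,\rho_d)$ consists of locally bounded selections of $\Psi_c$ on $C_0$ and of $\Psi_d$ on $D_0$. Thus, as in [12], a feedback cannot disable flows or jumps. The closed loop is
$$
\widetilde{\mathcal H}\ \begin{cases}\dot x=f(x,\rho_c(x))&x\in C_0,\\ x^+=g(x,\rho_d(x))&x\in D_0.\end{cases}
$$
Sampling and errors are modeled by *$(h,\delta)$-solutions*. They are built from rounds in the same way as outcomes, except that the flow and the jump of a round from $x$ satisfy
$$
\begin{aligned}
\dot y&\in F(y,\rho_c(\hat x))+\delta\mathbb B&&\text{for some fixed }\hat x\in C_0\cap(x+\delta h\mathbb B),\\
x^+&\in g(y(s),\rho_d(\hat y))+\delta\mathbb B&&\text{for some }\hat y\in D_0\cap(y(s)+\delta\mathbb B).
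\end{aligned}
$$
As in [6], the measurement error allowed during flows is proportional to the period.

**Definition 2.3 (stabilization).** A feedback pair *robustly stabilizes $\mathcal A$ under sampling* if there is $\gamma\in\mathcal K_\infty$ with the following property. For all $0<r<R$ there are $\delta\in(0,1]$ and $T>0$ such that every $(h,\delta)$-solution with $h\le\delta$ and $\omega(\phi(0,0))\le R$ satisfies
$$
\omega(\phi(t,j))\le\max\{\gamma(\omega(\phi(0,0))),r\},\qquad t+j\ge T\ \Rightarrow\ \omega(\phi(t,j))\le r. \tag{1}
$$
The set $\mathcal A$ is *uniformly globally asymptotically stable* (UGAS) for $\widetilde{\mathcal H}$ if the same holds for the solutions to $\widetilde{\mathcal H}$ in place of the $(h,\delta)$-solutions.

Following [12], stability does not include completeness of maximal solutions. Completeness is treated in Section III-D.

Let $V$ be locally Lipschitz on an open set $O$. Denote by $\partial^*V(x)$ the set of limits of $\nabla V(x_i)$ along differentiability points $x_i\to x$. This map has nonempty values, is locally bounded, and has closed graph in $O\times\mathbb R^n$. We call $V$ *semiconcave* on $O$ (cf. [22]) if, for each compact $K\subset O$ and $\eta>0$, there is $r>0$ such that
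$$
V(x')\le V(x)+\langle p,x'-x\rangle+\eta|x'-x|\qquad\forall x\in K,\ p\in\partial^*V(x),\ |x'-x|\le r. \tag{2}
$$
If $V$ is locally a minimum of finitely many $C^1$ functions, each $p\in\partial^*V(x)$ is the gradient of a function attaining the minimum at $x$, so (2) holds.

Let $y$ be an absolutely continuous arc in $O$. Applying (2) to the left and right difference quotients of $V\circ y$ gives the known chain rule: for almost every $t$,
$$
\tfrac{d}{dt}V(y(t))=\langle p,\dot y(t)\rangle\qquad\text{for all }p\in\partial^*V(y(t)). \tag{3}
$$

**Definition 2.4 (control Lyapunov function).** Let $V:\mathbb R^n\to\mathbb R$ be continuous, and semiconcave on an open set containing $C_0\setminus\mathcal A$. It is a *CLF* if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$, a continuous positive definite $\alpha_3$, and a nondecreasing $\sigma$ such that, with $\alpha:=\alpha_3\circ\omega$:

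- (V1) $\alpha_1\circ\omega\le V\le\alpha_2\circ\omega$.
- (V2) For each $x\in C_0\setminus\mathcal A$ and $p\in\partial^*V(x)$, some $u\in\Psi_c(x)$ with $|u|\le\sigma(\omega(x))$ satisfies $\langle p,f(x,u)\rangle<-\alpha(x)$.
- (V3) For each $x\in D_0$, some $u\in\Psi_d(x)$ with $|u|\le\sigma(\omega(x))$ satisfies $V(g(x,u))-V(x)\le-\alpha(x)$, with strict inequality if $x\notin\mathcal A$.

A CLF is *piecewise quadratic* if, near each point outside $\mathcal A$, it is the minimum of finitely many functions of the form $b+\mu|x-z|^2$.

## III. Minimum Norm State-Feedback Laws from Nonsmooth CLFs

Given a CLF, define
$$
\begin{aligned}
\mathcal T_c(x,p)&:=\{u\in\Psi_c(x):\langle p,f(x,u)\rangle\le-\alpha(x)\},&&x\in C_0\setminus\mathcal A,\ p\in\partial^*V(x),\\
\mathcal T_d(x)&:=\{u\in\Psi_d(x):V(g(x,u))-V(x)\le-\alpha(x)\},&&x\in D_0.
\end{aligned}
$$
These sets are nonempty and closed, so they have elements of least norm. Among the gradients at $x$, select one that demands the *largest* input:
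$$
p(x)\in\operatorname*{arg\,max}_{p\in\partial^*V(x)}\ \min\{|u|:u\in\mathcal T_c(x,p)\}. \tag{4}
$$
The maximum is attained if $V$ is $C^1$ or piecewise quadratic, and also in the setting of Section III-D. If it is not attained, any $p(x)\in\partial^*V(x)$ may be used.

A *minimum norm pair* is a pair that satisfies, outside $\mathcal A$,
$$
\rho_c(x)\in\arg\min\{|u|:u\in\mathcal T_c(x,p(x))\},\qquad \rho_d(x)\in\arg\min\{|u|:u\in\mathcal T_d(x)\}. \tag{5}
$$
On $\mathcal A$, its components are arbitrary bounded selections of $\Psi_c$ and $\mathcal T_d$, which exist by (A3) and (V3). The bound $\sigma$ makes every minimum norm pair a feedback pair. For a $C^1$ function $V$, (5) is the law in [12].

**Remark 3.1.** The maximization in (4) wastes no control effort. Suppose that an admissible input $u(\cdot)$ produces a flow $y$ outside $\mathcal A$ with $\frac d{dt}V(y)\le-\alpha(y)$ almost everywhere. By (3), $u(t)$ belongs to $\mathcal T_c(y(t),p)$ for every $p\in\partial^*V(y(t))$, for almost every $t$. Hence $|u(t)|\ge|\rho_c(y(t))|$ almost everywhere.

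### A. Practical stabilization using sampled min-norm control

**Lemma 3.2.** *Given a CLF and a minimum norm pair, let $K\subset\mathbb R^n$ and $K'\subset K\setminus\mathcal A$ be compact. Every round of an $(h,\delta)$-solution that starts at $x\in K$ satisfies*
$$
V(y(t))=V(x)+o(1)\qquad\text{during its flow, finished or not,} \tag{6}
$$
$$
V(x^+)\le V(x)-\alpha(x)+o(1)\qquad\text{if it ends with a jump,} \tag{7}
$$
$$
V(y(h))\le V(x)-h\alpha(x)+h\,o(1)\qquad\text{if it flows for time $h$ and }x\in K'. \tag{8}
$$
*Here $o(1)\to0$ as $(h,\delta)\to0$, uniformly over such rounds.*

*Proof.* For $\delta\le1$, the speed of $y$ in $K+\mathbb B$ is bounded by a constant $L$, because $\rho_c$ is locally bounded. Thus $|y(t)-x|\le Lh$ for small $h$, which gives (6).

At a jump, $\hat y=x+o(1)$. Local boundedness of $\rho_d$ and uniform continuity of $g$ on compact sets give $x^+=g(\hat y,\rho_d(\hat y))+o(1)$. Since $\rho_d(\hat y)\in\mathcal T_d(\hat y)$, (7) follows.

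For (8), both $x$ and $\hat x$ lie in a fixed compact subset of $C_0\setminus\mathcal A$ once $\delta h$ is small. The function $V$ is Lipschitz on that subset, so $V(\hat x)=V(x)+h\,o(1)$. Since $F(\hat x,\rho_c(\hat x))=f(\hat x,\rho_c(\hat x))$,
$$
y(h)-\hat x=hf(\hat x,\rho_c(\hat x))+h\,o(1).
$$
Inequality (2) at $\hat x$ with $p=p(\hat x)$ gives $V(y(h))\le V(\hat x)-h\alpha(\hat x)+h\,o(1)$, and (8) follows. ∎

**Proposition 3.3.** *Given a CLF for $\mathcal H$, every minimum norm pair robustly stabilizes $\mathcal A$ under sampling.*

*Proof.* For $0<r<R$, put
$$
c:=\alpha_1(r)/3,\qquad K:=\{V\le\alpha_2(R)\},\qquad K':=K\cap\{V\ge c\}.
$$
Choose $\eta>0$ with $\alpha\ge2\eta$ on $K'$. By Lemma 3.2, there is $\delta\in(0,1]$ such that the following hold for $h\le\delta$:

- Throughout a round from $x\in K$, including its end, $V\le V(x)+c$.
- A round from $K'$ lowers $V$ by at least $\eta/2$ times the increase in $t+j$.

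Let $\xi=\phi(0,0)$ with $\omega(\xi)\le R$. By induction, every round starts in $\{V\le\max\{V(\xi),2c\}\}\subset K$. Moreover, once a round starts in $\{V\le2c\}$, all later rounds do. By the second property, every round that starts with $t+j\ge2\alpha_2(R)/\eta$ starts in that set.

It follows that $V(\phi)\le\max\{2V(\xi),3c\}$ always, and that $V(\phi)\le3c$ when $t+j\ge T:=2+2\alpha_2(R)/\eta$. This gives (1) with $\gamma=\alpha_1^{-1}\circ(2\alpha_2)$. ∎

### B. Construction of a CLF from asymptotic controllability

Fix $a,R,M>0$ and put $U:=\mathcal U_c\cap M\mathbb B$. A *paraboloid* is a function $q(x)=b+\mu|x-z|^2$, with $b\ge a$ and $\mu>0$, such that
$$
q(x)\le\omega(x)\ \Rightarrow\ \omega(x)<R.
$$
For a finite, possibly empty, set $Q$ of paraboloids, define
$$
W_Q:=\min\{\omega,\min_{q\in Q}q\},\qquad W_Q^+(x):=\inf\{W_Q(g(x,u)):u\in\Psi_d(x),\ |u|<M\},
$$
with $\inf\emptyset=\infty$. By (A2), $W_Q^+$ is upper semicontinuous on $D_0$.

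Call $Q$ a *certificate* if the following hold whenever $q\in Q$ and $q(x)=W_Q(x)$:

- (Q1) If $x\in C_0$, then $\langle\nabla q(x),F(x,w)\rangle<0$ for some $w\in U$.
- (Q2) If $x\in D_0$, then $W_Q^+(x)<q(x)$.

Enlarging $Q$ can only lower $W_Q$ and $W_Q^+$ and shrink the set where an old member equals $W_Q$. Old members therefore keep (Q1) and (Q2). In particular, a finite union of certificates is a certificate. Put
$$
Z:=\{x:\inf\nolimits_Q W_Q(x)\le a\},
$$
where the infimum is over all certificates. The empty certificate shows that $\{\omega\le a\}\subset Z$. The key step is that membership in $Z$ propagates backward through a round.

**Lemma 3.4.** *Given $\xi\in\mathbb R^n$ and a measurable $v:[0,h]\to U$, let $E$ be the set of all points $(t,y(t))$ on flows $y$ from $\xi$ under $v$. Suppose that every $(t,x)\in E$ satisfies:*

1. *$\omega(x)<R$;*
2. *if $t=h$, then $x\in Z$;*
3. *if $x\in D_0$, then $g(x,u)\in Z$ for some $u\in\Psi_d(x)$ with $|u|<M$.*

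*Then $\xi\in Z$.*

*Proof.* Fix $\theta>0$. We construct a certificate whose value at $\xi$ is at most $a+2\theta$.

*Step 1: a penalty for violating the dynamics.* Let $K:=C_0\cap\{\omega\le R\}$ and $\chi(x):=\min\{1,|x|_K\}$, with $\chi\equiv1$ if $K$ is empty. By Tietze's theorem, the restriction of $F$ to $K\times U$ has a continuous extension $\bar F$ to $\mathbb R^n\times U$ that is bounded by some $L>0$.

A *path* is any absolutely continuous $y:[0,t]\to\mathbb R^n$ with $0\le t\le h$ and $y(0)=\xi$. Its cost is
$$
J(y):=\int_0^t\big(|\dot y-\bar F(y,v)|+\chi(y)\big)\,d\tau.
$$

We claim that if $J(y_i)\to0$, then the endpoints $(t_i,y_i(t_i))$ have a subsequence converging to a point of $E$. Extend each $y_i$ as a constant after $t_i$. It is then within $J(y_i)$ of an $L$-Lipschitz function starting at $\xi$. Along a subsequence, $t_i\to t$ and $y_i\to y$ uniformly. Dominated convergence gives
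$$
y(\tau)=\xi+\int_0^\tau\bar F(y,v)\quad(0\le\tau\le t),\qquad\int_0^t\chi(y)=0.
$$
Hence either $t=0$, or $y$ is a flow in $K$ on $[0,t]$. This proves the claim. By hypothesis 1, flows have zero cost, so the claim also shows that $E$ is compact.

*Step 2: one certificate for all exits.* As $Q$ ranges over the certificates, the open sets $\{W_Q<a+\theta\}$ cover $\{x:(h,x)\in E\}$, by hypothesis 2. By hypothesis 3, the relatively open sets $\{x\in D_0:W_Q^+(x)<a+\theta\}$ cover the points of $D_0$ that occur in $E$. Taking finite subcovers and a union, we obtain one certificate $Q$ that serves for both compact sets.

There is then $\nu\in(0,1)$ such that, for every path $y$ on $[0,t]$ with $J(y)\le\nu$ and every $x$ with $|x-y(t)|\le\nu$,
$$
\omega(x)<R,\qquad t\ge h-\nu\Rightarrow W_Q(x)<a+\theta,\qquad x\in D_0\Rightarrow W_Q^+(x)<a+\theta. \tag{9}
$$
Otherwise, one of these three statements fails along a sequence with $\nu\to0$. Step 1 gives a limit $(t,x)\in E$. Since $D_0$ is closed and $W_Q^+$ is upper semicontinuous, this limit contradicts hypothesis 1 or the choice of $Q$.

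*Step 3: new paraboloids.* Put $\lambda:=2R/\nu$ and $\kappa:=\theta/(4h)$. Choose $\nu_1\in(0,\nu]$ such that
$$
\lambda\big(|\bar F(x',w)-F(x,w)|+\chi(x')\big)\le\kappa\qquad\forall x\in K,\ w\in U,\ |x'-x|\le2\nu_1. \tag{10}
$$
Put $\mu:=(R+1)/\nu_1^2$, and choose $s\in(0,\nu]$ such that
$$
Ls\le\nu_1,\qquad\mu L^2s\le\kappa,\qquad\kappa s\le R.
$$
For each path $y$ on $[0,t]$ with $J(y)\le\nu$, define
$$
q_y(x):=a+\theta(2-t/h)+\lambda J(y)+\mu|x-y(t)|^2.
$$
Then $q_y\ge a+\theta$, and
$$
q_y(x)\le\omega(x)\ \Rightarrow\ |x-y(t)|<\nu_1,\quad\omega(x)<R,\quad\lambda J(y)<R. \tag{11}
$$
To see this, put $e:=|x-y(t)|$. The premise and (9) give $\mu e^2<\omega(y(t))+e<R+e$. If $e\ge\nu_1$, then $\mu e^2=(R+1)(e/\nu_1)^2\ge R+e$, a contradiction. So $e<\nu_1$, and (9) gives $\lambda J(y)<\omega(x)<R$. In particular, each $q_y$ is a paraboloid.

The centers and constant terms of the functions $q_y$ form a bounded set. We can therefore choose a finite subfamily $Q'$ such that every $q_y$ is within $\kappa s$ of some member of $Q'$, uniformly on $\{\omega\le R\}$. We include in $Q'$ the paraboloid of the path with $t=0$. For $P:=Q\cup Q'$, this gives $W_P(\xi)\le a+2\theta$.

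*Step 4: $P$ is a certificate.* Only the members of $Q'$ need to be checked. Let $q_y\in Q'$, with $y$ defined on $[0,t]$, and suppose that $q_y(x)=W_P(x)$. Then (11) applies, and hence so does (9). If $x\in D_0$, then
$$
W_P^+(x)\le W_Q^+(x)<a+\theta\le q_y(x),
$$
which is (Q2).

Suppose that $x\in C_0$, so that $x\in K$. Since $W_Q(x)\ge q_y(x)\ge a+\theta$, (9) forces $t<h-\nu$. Extend $y$ to a path $y'$ on $[0,t+s]$ by setting $\dot y'(\tau)=F(x,v(\tau))$ for $\tau>t$, with $x$ held fixed. On the added interval, $|y'-x|\le2\nu_1$. By (10),
$$
\lambda J(y')\le\lambda J(y)+\kappa s<2R=\lambda\nu,
$$
so $q_{y'}$ is defined. Since $q_y(x)$ is minimal over $Q'$, we have $q_y(x)\le q_{y'}(x)+\kappa s$. With $\Delta:=\int_t^{t+s}F(x,v(\tau))\,d\tau$, it follows that
$$
-\kappa s\le q_{y'}(x)-q_y(x)\le-4\kappa s+\kappa s-\langle\nabla q_y(x),\Delta\rangle+\mu L^2s^2.
$$
Thus $\langle\nabla q_y(x),\Delta\rangle\le-\kappa s<0$, and (Q1) holds with $w=v(\tau)$ for some $\tau$. Since $\theta$ was arbitrary, $\xi\in Z$. ∎

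**Proposition 3.5.** *If $\mathcal H$ is asymptotically controllable to $\mathcal A$, then it has a piecewise quadratic CLF.*

*Proof.* Put $\bar\gamma(s):=\gamma(s)+s$ and $\bar N(s):=N(s)+s$. Given $\xi\notin\mathcal A$, use the parameters
$$
a=\omega(\xi)/2,\qquad R=\bar\gamma(\omega(\xi)),\qquad M=\bar N(\omega(\xi)),
$$
and take the strategy from Definition 2.2 with $\varepsilon=\omega(\xi)/4$.

We claim that $\xi\in Z$. Suppose that an outcome is at a point outside $Z$ at the start of a round. Apply Lemma 3.4 at that point, with the command issued by the strategy. Hypothesis 1 holds, so hypothesis 2 or 3 fails. In either case, some round that obeys the strategy ends outside $Z$.

If $\xi\notin Z$, repeating this argument gives a complete outcome with $\omega>a$ at the end of every round. This is impossible because $\varepsilon<a$. Hence there is a certificate $Q_\xi$ with $W_{Q_\xi}<\omega$ on a neighborhood of $\xi$.

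For each integer $k$, cover the compact shell $S_k:=\{2^k\le\omega\le2^{k+1}\}$ by finitely many such neighborhoods with $\xi\in S_k$. Let $\Xi$ be the set of all selected points, and define
$$
V:=\inf_{\xi\in\Xi}W_{Q_\xi}.
$$
Then $V=0$ on $\mathcal A$, and $V<\omega$ elsewhere. If $q\in Q_\xi$ and $q(x)\le\omega(x)$, then
$$
\omega(\xi)/2\le q(x)\le\omega(x)<\bar\gamma(\omega(\xi)). \tag{12}
$$
On a compact set disjoint from $\mathcal A$, only finitely many paraboloids can therefore be at or below $\omega$ at some point, and $V$ is their minimum. Also, (12) gives $\frac12\bar\gamma^{-1}\circ\omega\le V\le\omega$. So $V$ is continuous, has the required piecewise quadratic form, and satisfies (V1).

Fix $\xi\in\Xi$ and $q\in Q_\xi$, and let $U$ be the command set belonging to $\xi$. The set $X_q:=\{q=V\}$ is compact. On it, $q=W_{Q_\xi}$, so (Q1) and (Q2) apply. The functions
$$
x\mapsto\min_{w\in U}\langle\nabla q(x),F(x,w)\rangle\quad\text{on }X_q\cap C_0,\qquad W_{Q_\xi}^+-V\quad\text{on }X_q\cap D_0
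$$
are negative and upper semicontinuous. They are therefore bounded above by a negative constant.

Each shell $S_k$ meets finitely many sets $X_q$. Hence there is $\varepsilon_k>0$ such that all these functions are less than $-\varepsilon_k$ at the points of $S_k$ in their domains. Choose a continuous positive definite $\alpha_3$ with $\alpha_3\le\varepsilon_k$ on $[2^k,2^{k+1}]$ for all $k$.

Every $p\in\partial^*V(x)$ equals $\nabla q(x)$ for some $q$ with $x\in X_q$. Moreover, $V\le W_{Q_\xi}$. This proves the inequalities in (V2) and (V3) outside $\mathcal A$, with flow input $u=\pi(x,w)$. By (12), the commands and jump inputs used at $x$ are bounded by $\bar N(2\omega(x))$. We can thus take $\sigma(s)$ to be the larger of $\bar N(2s)$ and
$$
\sup\{|\pi(x,w)|:x\in C_0,\ \omega(x)\le s,\ w\in\mathcal U_c,\ |w|\le\bar N(2s)\}.
$$

Finally, let $x\in D_0\cap\mathcal A$. For each $\varepsilon>0$, the outcome that jumps immediately provides $u\in\Psi_d(x)$ with $|u|\le N(0)$ and $\omega(g(x,u))\le\varepsilon$. A cluster point of these inputs as $\varepsilon\to0$ satisfies (V3). ∎

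### C. Global stabilization using min-norm control

We can now state the main result.

**Theorem 3.6.** *Given a nonempty compact set $\mathcal A$ and a hybrid system $\mathcal H$ satisfying Assumption 2.1, the following are equivalent:*

- *(a) $\mathcal H$ is asymptotically controllable to $\mathcal A$.*
- *(b) $\mathcal H$ has a piecewise quadratic CLF.*
- *(c) $\mathcal H$ has a CLF.*
- *(d) Some feedback pair robustly stabilizes $\mathcal A$ under sampling.*

*Furthermore, every minimum norm pair of every CLF robustly stabilizes $\mathcal A$ under sampling and renders $\mathcal A$ UGAS for $\widetilde{\mathcal H}$.*

*Proof.* Proposition 3.5 gives (a)⇒(b), and (b)⇒(c) is immediate. Proposition 3.3 gives (c)⇒(d), with any minimum norm pair.

Assume (d). Given $\xi$ and $\varepsilon$, use Definition 2.3 with $r=\min\{\varepsilon,1\}$ and $R=\omega(\xi)+2$. Consider the strategy with period $\delta$ that holds $\rho_c(x)$ during a round from $x$ and applies $\rho_d$ at jumps. If $x\notin C_0$, it issues a fixed command $v_0\in\mathcal U_c$. Its outcomes satisfy (1). Thus (a) holds, with $N(s)$ the supremum of $|v_0|$, $|\rho_c|$, and $|\rho_d|$ over $\{\omega\le\gamma(s)+1\}$.

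It remains to prove UGAS. Let $\phi$ be a solution to $\widetilde{\mathcal H}$ for a minimum norm pair. On flow intervals outside $\mathcal A$, (3) and (5) give $\frac d{dt}V(\phi)\le-\alpha(\phi)$ almost everywhere. A continuous nonnegative function that is nonincreasing on every interval where it is positive cannot leave zero. Hence $V(\phi)$ is nonincreasing during all flows. Each jump from $x$ lowers $V$ by at least $\alpha(x)$. Therefore
$$
\omega(\phi(t,j))\le\alpha_1^{-1}\big(\alpha_2(\omega(\phi(0,0)))\big).
$$
Let $\eta>0$ be the minimum of $\alpha$ on $\{\alpha_1(r)\le V\le\alpha_2(R)\}$. If $\omega(\phi(0,0))\le R$ and $V(\phi(t,j))\ge\alpha_1(r)$, then $V(\phi(t,j))\le\alpha_2(R)-\eta(t+j)$. So (1) holds with $T=\alpha_2(R)/\eta$. ∎

Inputs that act only on flows, or only on jumps, are covered by taking the other input set to be a single point.

### D. The case when the flow inequality is convex in the input

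The law $\rho_c$ can be discontinuous. The closed loop could then lack solutions, and fast sampling could produce chattering. We show that the rule (4) excludes both outside $\mathcal A$, provided that the plant itself can flow and the following condition holds.

- (CV) For each $x\in C_0\setminus\mathcal A$, the set $\Psi_c(x)$ is convex, and $u\mapsto\langle p,f(x,u)\rangle$ is convex on it for every $p\in\partial^*V(x)$.

This condition places no restriction on the jumps. It holds for every CLF if $f$ is affine in $u_c$ and $\Psi_c$ has convex values.

**Lemma 3.7.** *Given a CLF satisfying (CV), each set $\mathcal T_c(x,p)$ has a unique element $k(x,p)$ of least norm, the map $k$ is continuous, and the maximum in (4) is attained. On $C_0\setminus\mathcal A$, the function $|\rho_c|$ is upper semicontinuous, and $\rho_c$ is continuous at each point where $\partial^*V$ is a singleton.*

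*Proof.* Uniqueness follows from convexity. Let $(x_i,p_i)\to(x,p)$ in the domain of $k$, and let $u^\circ$ be the input given by (V2) at $(x,p)$. For $\tau\in(0,1]$, the input $u=(1-\tau)k(x,p)+\tau u^\circ$ satisfies the flow inequality strictly. Since $\pi(x_i,u)\to u$, we have $\pi(x_i,u)\in\mathcal T_c(x_i,p_i)$ for large $i$. Letting $\tau\to0$ gives
$$
\limsup_i|k(x_i,p_i)|\le|k(x,p)|.
$$
Every cluster point of $k(x_i,p_i)$ lies in $\mathcal T_c(x,p)$, and hence equals $k(x,p)$. Thus $k$ is continuous, and (4) is attained by compactness of $\partial^*V(x)$.

If $x_i\to x$, every subsequence of $p(x_i)$ has a cluster point in $\partial^*V(x)$. Every cluster point of $\rho_c(x_i)$ therefore has the form $k(x,p)$ with $p\in\partial^*V(x)$. Together with (4), this gives the last two assertions. ∎

**Theorem 3.8.** *Given a CLF satisfying (CV) and a minimum norm pair, let $y_i:[0,T]\to C_0$ be $(h_i,\delta_i)$-solutions without jumps, and let $v_i$ be their commands. Suppose that $(h_i,\delta_i)\to0$ and $y_i\to y$ uniformly. Suppose also that $y$ avoids $\mathcal A$ or, more generally, that $\rho_c$ is continuous at each point of $\mathcal A$ visited by $y$. Then*
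$$
v_i\to\rho_c\circ y\ \text{ strongly in }L^2(0,T),\qquad\dot y=f(y,\rho_c(y))\ \text{ almost everywhere}.
$$

*Proof.* Write $v_i=\rho_c\circ\hat x_i$, where the piecewise constant measurements $\hat x_i$ converge uniformly to $y$. The commands are uniformly bounded. Put $u_i:=\pi(y,v_i)\in\Psi_c(y)$. Since $v_i=\pi(\hat x_i,v_i)$, uniform continuity gives
$$
\|u_i-v_i\|_\infty\to0,\qquad\|\dot y_i-f(y,u_i)\|_\infty\to0. \tag{13}
$$
In particular, $f(y,u_i)\to\dot y$ weakly in $L^2$. By boundedness, both conclusions follow once $u_i\to\rho_c\circ y$ in measure.

At times when $y(t)\in\mathcal A$, the convergence is pointwise by hypothesis. The other times form a countable union of compact intervals. It suffices to consider one such interval $I$.

Sum (8) over the rounds contained in $[t_1,t_2]\subset I$ and let $i\to\infty$. This gives
$$
V(y(t_2))-V(y(t_1))\le-\int_{t_1}^{t_2}\alpha(y)\,dt.
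$$
By (3), the decrease holds for every gradient in $\partial^*V(y(t))$, whichever gradients were used at the sampling times. In particular,
$$
\langle p(y(t)),\dot y(t)\rangle\le-\alpha(y(t))\qquad\text{for almost every }t\in I. \tag{14}
$$

From any subsequence, extract a further one with $u_i\to\bar u$ weakly in $L^2(I)$. By Mazur's lemma, there are convex combinations of successively later terms $(u_i,f(y,u_i))$ that converge almost everywhere to $(\bar u,\dot y)$. For almost every $t$, (CV) then gives $\bar u(t)\in\Psi_c(y(t))$ and
$$
\langle p(y(t)),f(y(t),\bar u(t))\rangle\le\langle p(y(t)),\dot y(t)\rangle.
$$
By (14), $\bar u(t)\in\mathcal T_c(y(t),p(y(t)))$. The same convex combinations, (13), and the upper semicontinuity in Lemma 3.7 give
$$
|\bar u(t)|\le\limsup_i|u_i(t)|\le|\rho_c(y(t))|. \tag{15}
$$
The element of least norm is unique, so $\bar u=\rho_c\circ y$ almost everywhere.

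Now (15) and the reverse Fatou lemma give $\limsup_i\|u_i\|_{L^2(I)}\le\|\bar u\|_{L^2(I)}$. Together with weak convergence, this implies strong convergence. The original subsequence was arbitrary, so the whole sequence converges. ∎

Call $\mathcal H$ *nonblocking* if $g(D)\subset C_0\cup D_0$ and, from each point of $C_0\setminus D_0$, every constant command admits a flow of positive duration. By Peano's theorem, this holds whenever $C_0\cup D_0=\mathbb R^n$.

**Theorem 3.9.** *Given a nonblocking system $\mathcal H$, a CLF satisfying (CV), and a minimum norm pair, consider the maximal solutions to $\widetilde{\mathcal H}$ from $C_0\cup D_0$.*

1. *Each of them is complete or ends at a point of $\mathcal A$.*
2. *If $\rho_c$ is continuous at each point of $C_0\cap\mathcal A$, all of them are complete.*
3. *If $f$ is affine in $u_c$ and $\Psi_c$ has convex values, the values of $\rho_c$ on $\mathcal A$ can be chosen so that all of them are complete.*

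*Proof.* By Theorem 3.6, solutions are bounded, so their velocities are bounded as well. A maximal solution that is not complete therefore has a last point. This point lies in $C_0\cup D_0$, and it is not in $D_0$, since a jump would extend the solution. It suffices to construct a closed-loop flow of positive duration from the relevant points $\xi\in C_0\setminus D_0$.

Choose a ball $B=\xi+r\mathbb B$ that is disjoint from $D_0$, and also from $\mathcal A$ if $\xi\notin\mathcal A$. Let $L>0$ bound $|F(x,\rho_c(x'))|$ for $x,x'\in B\cap C_0$, and put $T:=r/(2L)$. An $(h,0)$-solution from $\xi$ stays in $B$ and is $L$-Lipschitz up to time $T$. By closedness of $C_0$ and the nonblocking property, it can be continued to time $T$.

By the Arzelà–Ascoli theorem, such solutions converge uniformly to an arc $y$ along some sequence $h_i\to0$. Theorem 3.8 now proves items 1 and 2.

For item 3, let $S:=C_0\cap\mathcal A$, and let $M$ bound $|\rho_c|$ on $C_0\cap(\mathcal A+\mathbb B)$. For $x\in S$, put
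$$
\Phi(x):=\{f(x,u):u\in\Psi_c(x),\ |u|\le M\}.
$$
Let $\hat\Phi(x)$ equal $\Phi(x)$ if $x\notin D_0$, and the convex hull of $\Phi(x)\cup\{0\}$ if $x\in D_0$. The map $\hat\Phi$ is bounded and has closed graph and nonempty convex values.

The inclusion $\dot y\in\hat\Phi(y)$ has a local solution in $S$ from every $\xi\in S$. If $\xi\in D_0$, take the constant arc. Otherwise, take the limit $y$ constructed above. It stays in $\mathcal A$ by Proposition 3.3. By (13) and Mazur's lemma, it satisfies $\dot y=f(y,\bar u)$ with $\bar u\in\Psi_c(y)$ and $|\bar u|\le M$.

Since $S$ is compact, these solutions extend to $[0,\infty)$. Let $\mathcal S_0(\xi)$ be the set of all solutions $[0,\infty)\to S$ from $\xi$. For a bounded convex-valued map with closed graph, locally uniform limits of solutions are solutions [23]. Hence $\mathcal S_0(\xi)$ is compact for locally uniform convergence. The family $\mathcal S_0$ is also closed under time shifts and concatenation.

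Enumerate as $\ell_1,\ell_2,\dots$ the continuous functionals
$$
y\mapsto\int_0^\infty e^{-kt}y^{(l)}(t)\,dt,\qquad k=1,2,\dots,\quad l=1,\dots,n,
$$
where $y^{(l)}$ is the $l$th coordinate. Let $\mathcal S_i(\xi)$ be the nonempty compact set of minimizers of $\ell_i$ on $\mathcal S_{i-1}(\xi)$.

The value $\ell_i(y)$ is an integral over $[0,t]$ plus a positive multiple of $\ell_i(y(t+\cdot))$. Thus every tail of a minimizer is a minimizer, and replacing it by another minimizing tail preserves minimality. By induction, each $\mathcal S_i$ is closed under shifts and concatenation.

By the Weierstrass approximation theorem, these functionals separate bounded continuous arcs. So $\bigcap_i\mathcal S_i(\xi)$ consists of a single arc $y_\xi$, and
$$
y_\xi(t+s)=y_{y_\xi(t)}(s)\qquad\forall s,t\ge0. \tag{16}
$$
At each $x\in S$ where the right derivative $\dot y_x(0^+)$ exists and belongs to $\Phi(x)$, redefine $\rho_c(x)$ as the input of least norm in $\Psi_c(x)$ with $f(x,u)=\dot y_x(0^+)$. These inputs are bounded by $M$, so the result is again a minimum norm pair.

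By (16), for $\xi\in S\setminus D_0$, the arc $y_\xi$ satisfies the closed-loop equation almost everywhere until it reaches $D_0$. Together with item 1, this proves item 3. ∎

**Corollary 3.10.** *Given a nonblocking system $\mathcal H$ satisfying Assumption 2.1, suppose that $f$ is affine in $u_c$, that $\Psi_c$ has convex values, and that $\mathcal H$ is asymptotically controllable to $\mathcal A$. Then there are a piecewise quadratic CLF and a minimum norm pair such that $\mathcal A$ is UGAS for $\widetilde{\mathcal H}$ and every maximal solution from $C_0\cup D_0$ is complete. Near each point outside $\mathcal A$, the discontinuities of $\rho_c$ lie in finitely many spheres and hyperplanes.*

*Proof.* Combine Theorems 3.6 and 3.9 with Lemma 3.7. For the last assertion, note that two distinct functions $b+\mu|x-z|^2$ can agree only on a subset of a sphere or a hyperplane. ∎

**Remark 3.11.** Suppose that the hypotheses (M1)–(M6) of [12, Theorem 3.5] hold, with closed input sets, closed projections $C_0,D_0$, and continuous $\alpha_3$. Then (M1) gives (A2) and (A3). Replace the function $V$ of that theorem by
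$$
\min\{\max\{V,\tfrac12\alpha_1\circ\omega\},\,2\alpha_2\circ\omega\}.
$$
This changes nothing on $C_0\cup D_0\cup g(D)$ or near $C_0\setminus\mathcal A$.

The new function is a CLF in our sense with rate $\theta\alpha_3$, for any $\theta\in(0,1)$. The bound $\sigma$ comes from lower semicontinuity and compactness away from $\mathcal A$, and from (M4)–(M6) near $\mathcal A$. The factor $\theta$ is needed because the infima in the CLF definition of [12] may not be attained.

For this rate, Theorem 3.6 recovers the stability conclusion of [12]. Continuity outside $\mathcal A$ follows from Lemma 3.7, whose argument also applies to $\rho_d$ under (M1) and (M2). If the pair vanishes on $\mathcal A$, then (M5) and (M6) supply feasible inputs that tend to zero there, so the pair is continuous everywhere.

## IV. Examples

**Example 4.1 (A choice between two exits).** Let $\mathcal A=\{0\}\subset\mathbb R$, and consider
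$$
\begin{aligned}
\dot x&=2(x-2)+u_c,&&x\in[1,3],\ u_c\in[-1,1],\\
x^+&=\tfrac{11}{10}x+u_d|x|,&&x\notin(1,3),\ u_d\in\{-1,1\}.
\end{aligned}
$$
All velocities are negative at $x=5/4$ and positive at $x=11/4$. A $C^1$ CLF would satisfy $V'(5/4)>0>V'(11/4)$. It would then have a critical point between these values, where no decrease is possible. Likewise, every continuous feedback has an equilibrium between them. Thus [12, Theorem 3.5] does not apply for any choice of $V$.

Define $V(x)=|x|$ for $x\le2$ and $V(x)=\max\{4-x,x-3\}$ for $x\ge2$. Then $|x|/7\le V(x)\le|x|$. On the flow set, each $p\in\partial^*V(x)$ is $\pm1$, and $u_c=-p$ gives $pf(x,u_c)\le-1$. For $x\ne0$, the jump input $u_d=-\operatorname{sgn}x$ gives $x^+=x/10$, which lowers $V$ by at least $3|x|/70$.

Hence $V$ is a CLF with $\alpha_3(s)=s/30$. A minimum norm pair is
$$
\rho_c(x)=\operatorname{sgn}(x-2)\max\{0,\ x/30-2|x-2|\},\qquad\rho_d(x)=-\operatorname{sgn}x,
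$$
with $\operatorname{sgn}0:=1$. Theorems 3.6 and 3.9 give UGAS, robustness under sampling, and completeness of all maximal solutions.

**Example 4.2 (Sliding without convexity).** Let $\mathcal A=\{0\}\subset\mathbb R^2$, $C=\mathbb R^2\times\{0,1\}$, and $D=\emptyset$. Put $f(0,u)=0$ and, for $x\ne0$,
$$
f(x,u)=-\big(1+2u+x_2/|x|\big)x+(2u-1)(-x_2,x_1).
$$
The function $V(x)=|x|^2/2$ is a CLF with $\alpha_3(s)=s^2$. Away from the origin, $\rho_c(x)=0$ if $x_2\ge0$, and $\rho_c(x)=1$ if $x_2<0$.

Near the positive $x_1$-axis, the polar angle satisfies $\dot\vartheta=-1$ for $\vartheta\ge0$ and $\dot\vartheta=1$ for $\vartheta<0$. No solution of positive duration starts from $\vartheta=0$. So (CV) cannot be deleted from Theorems 3.8 and 3.9. The sampled law still stabilizes the origin, by Theorem 3.6.

**Example 4.3 (An isolated jump input).** Let $\mathcal A=\{0\}\subset\mathbb R$, $C=\emptyset$, $g(x,u_d)=u_d$, and
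$$
D=([1,2]\times\{1\})\cup\{(1,0),(0,0)\}.
$$
All of Assumption 2.1 holds except (A2), which fails at $x=1$. Every point of $D_0$ can be sent to the origin in at most two jumps without increasing $|x|$, so the system is asymptotically controllable.

A CLF would satisfy $V(1)\le V(x)-\alpha(x)$ for all $x\in(1,2]$, which contradicts continuity as $x\to1$. Moreover, for any feedback pair, an arbitrarily small measurement error can keep the state at $1$ forever. Hence (A2) cannot be deleted from Theorem 3.6.
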